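# The Sketching Complexity of Pattern Matching with Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edit distance and pattern matching with edit errors in the one-way sketching model, where the text is compressed using shared randomness and the decoder holds the entire pattern. We show that a string of length $n$ has a sketch of $n^{o(1)}$ bits from which its edit distance to any given string of length at most $n$ can be approximated within a factor $1+o(1)$, with constant success probability. As a consequence, for patterns of length between $m$ and $2m$, about $1+(n-m)/k$ bits are necessary and sufficient to tell whether the best match has at most $k$ or more than $(1+\varepsilon)k$ edits. This holds up to factors of $m^{o(1)}$ and $\log n$, for fixed $\varepsilon\le1$, $m\ge 6\log n$, and $k$ at most a small constant fraction of $m$.

## 1 Introduction

Searching a text for a pattern rarely means searching for an identical copy. Sequencing reads, scanned documents and revised files differ from their sources by insertions and deletions as well as substitutions. The usual measure of such differences is the edit distance. When the text is too large to store or transmit, one would like to search a short summary of it instead.

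Bar-Yossef, Jayram, Krauthgamer and Kumar [4] asked how short such a *sketch* can be. For a text of length $n$ and a pattern of length $m=\Omega(\log n)$, they proved that exact matching needs $\Omega(n-m)$ bits. They also showed that about $n/m$ bits are necessary and sufficient to separate an exact match from Hamming distance $\Omega(m)$. Their upper bound rests on the short sketches available for Hamming distance [13]. For edit distance the corresponding tool has been missing, even for comparing just two strings. In this paper we supply it in the model of [4].

**Results.** Write $\mathcal S(n)$ for $n^{O(\log\log\log n/\log\log n)}$, which is $n^{o(1)}$. Our first main result is a sketch of $x$ with $\mathcal S(n)$ bits from which the holder of $y$ approximates the edit distance within a factor $1+(\log n)^{-1/26}$, with probability $2/3$. It applies to all strings of length at most $n$, whatever their distance. Encoding and decoding take polynomial time with unit-cost real arithmetic. To our knowledge, size $n^{o(1)}$ was not previously available for any constant approximation factor. The proof occupies Sections 3 and 4.

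Our second main result concerns patterns of length between $m$ and $2m$. For fixed $\varepsilon$, a sketch of size $(1+(n-m)/k)\,\mathcal S(m)\log n$ separates a match with at most $k$ edits from the absence of one with $(1+\varepsilon)k$ edits. If $m\ge6\log n$ and $k/m$ is below a small constant, then $\Omega((n-m)/(k\log n))$ bits are necessary.

We also consider locating a nearly best match when up to $w$ symbols may be trimmed from each end of the pattern. Here $\frac n{w+1}\mathcal S(n)$ bits suffice, however few edits the match has. For large alphabets and $w\le n/100$, we show that $\Omega(\frac n{w+1})$ bits are necessary. The pattern matching results are in Section 5.

**Techniques.** Detecting $k$ edits by sampling requires $\Omega(n/k)$ symbols, so a sample of the text is too large to be the sketch. We construct a large sample that the decoder can almost entirely predict.

The sample, called a *view*, is organized as a tree of windows. Each window is displaced by a small offset, chosen by min-wise hashing [6] of the views at the candidate offsets. The offsets are then discarded. We prove that the view still determines the distance within a factor $1+o(1)$. We also prove that all but $n^{o(1)}$ of its subtrees occur as views of the decoder's own string. The remaining ones are recovered from erasure codes, level by level, as in the document exchange protocol of Irmak, Mihaylov and Suel [8].

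The windows are selected by a sampling theorem for min-plus products, in which the precision needed from each factor is drawn before the input is seen. Its proof follows the architecture of OpenAI's almost-linear time approximation scheme [15]. From that work we take the refinement of a coarse estimate, the prediction of narrow bands justified by a telescoping variance, and the use of online learning within a band. The theorem of [15] concerns running time and does not state the property we need, so we give a full proof. We obtain that property by combining this architecture with multilevel Monte Carlo estimation [7].

**Related work.** Constant-size sketches for polynomial gaps in edit distance appear in [5]. The embedding of Ostrovsky and Rabani [17] gives short sketches with approximation factor $2^{O(\sqrt{\log n\log\log n})}$. By [16], embeddings into $\ell_1$ can improve only the constant in this exponent. Distances up to $k$ can be computed exactly from $\tilde O(k)$ bits in the one-way model [8], and from $kn^{o(1)}$ bits when both strings are sketched [12]. Koucký and Saks [12] point out the lack of an analogue of the approximate Hamming sketches. A lower bound of $\Omega(\log n/\log\log n)$ bits for constant factors is proved in [2].

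Andoni, Krauthgamer and Onak [3] introduced precision sampling. They obtain a factor $(\log n)^{O(1/\delta)}$ at distance $k$ from $n^{1+\delta}/k$ samples of one string. Mao and Rubinstein [14] used the regularity of alignments across scales to obtain an approximation scheme, preceding [15]. Kociumaka, Nogler and Wellnitz [11] study the communication cost of pattern matching with edits when the encoder knows the pattern too.

## 2 Preliminaries

### 2.1 Communication complexity

As in [4], a sketching algorithm is a public-coin one-way protocol. Alice holds $x$ and sends one message, the sketch. Bob holds $y$ and must answer correctly with probability at least $2/3$, for every fixed pair $(x,y)$. The size of the sketch is its worst-case length in bits.

We use two lower bounds, in which $H_2$ is the binary entropy function.

**Fact 1** ([4, Theorem 1]). *If $n\le m+\delta2^m$, then deciding with error $\delta$ whether Bob's $y\in\{0,1\}^m$ occurs in Alice's $x\in\{0,1\}^n$ requires $(n-m+1)(1-H_2(2\delta))$ bits.*

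**Fact 2** ([4, Lemma 2]). *Suppose Alice has $t$ bits, and Bob has an index $j>h$ and the $h\ge0$ bits preceding the $j$th. Computing the $j$th bit requires $\Omega(t-h)$ bits.*

### 2.2 Edit distance and pattern matching

Let $\mathrm{ed}(x,y)$ be the least number of insertions, deletions and substitutions that turn $x$ into $y$. Put $x(i,j]=x_{i+1}\cdots x_j$ and $\mathrm{opt}(x,y)=\min_{i\le j}\mathrm{ed}(x(i,j],y)$. In both problems below, Alice has a text $x$ of length at most $n$.

In $\mathrm{DEC}_{n,m,k,\varepsilon}$, Bob has a pattern with $m\le|y|\le2m$. He must distinguish $\mathrm{opt}(x,y)\le k$ from $\mathrm{opt}(x,y)>(1+\varepsilon)k$.

In $\mathrm{LOC}_{n,w,\varepsilon}$, Bob has a pattern with $|y|\le n$. He must output $i\le j$ and a string $y'$, obtained by trimming at most $w$ symbols from each end of $y$, such that $\mathrm{ed}(x(i,j],y')\le(1+\varepsilon)\,\mathrm{opt}(x,y)$.

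**Notation.** Logarithms are binary, and $X\vee\tau=\max(X,\tau)$ entrywise. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. Running times count operations on reals at unit cost. In Sections 3 and 4, $n$ is sufficiently large and
$$L=\lceil\log\log n\rceil,\qquad b=\lceil(\log n)^{1/25}\rceil,\qquad d=\Big\lceil\frac{\log n}{L\log b}\Big\rceil,\qquad B=b^d .$$
Thus $d=\Theta(\log n/L^2)$ and $n\le B^L\le n^2$.

## 3 Edit distance

**Theorem 1.** *For strings of length at most $n$ over any alphabet, there is a polynomial-time sketching algorithm of size $\mathcal S(n)$ whose output $\hat k$ satisfies, with probability at least $2/3$,*
$$\mathrm{ed}(x,y)\le\hat k\le\big(1+(\log n)^{-1/26}\big)\,\mathrm{ed}(x,y).$$

By hashing, we may assume that the symbols are nonnegative integers bounded by $n^{O(1)}$. Alice sends $|x|$, and both players append $B^L-|x|$ zeros, which preserves the distance. We read both strings as $0$ outside their range.

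### 3.1 Tables

A *table* on an integer interval $I$ is a function $I\times I\to\mathbb R_{\ge0}$. It is *regular* if it is 1-Lipschitz in each argument and its value at $(s,t)$ is at least $|t-s|$. The *product* of tables $E_1,\dots,E_q$ is
$$(s,t)\mapsto\min\Big\{\sum_iE_i(s_{i-1},s_i):\ s_0=s,\ s_q=t,\ s_i\in I\Big\}.$$
Products of regular tables are regular. The following theorem is proved in Section 4.

**Theorem 2.** *Let $|I|\le n^{O(1)}$ and $1\le\alpha\le2$. There is a randomized polynomial-time algorithm that maps any tables $W_1,\dots,W_B$ on $I$ to a table $F$. There are also weights $G_1,\dots,G_B\ge1$, depending only on its coins, with $\mathbb EG_i\le\Gamma=B^{O(\log L/L)}$, such that:*

*(a) For all coins and all $\tau>0$, the table $F\vee\tau$ depends on the input only through the tables $W_i\vee(\tau/G_i)$.*

*(b) If $E_i\le W_i\le\alpha E_i$ for regular tables $E_i$ with product $E$, then with high probability $E\le F\le(\alpha+4/b)E$.*

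For a string $u$, put $D_u(s,t)=\mathrm{ed}(u,y(s,t+|u|])$ if $s\le t+|u|$, and $D_u(s,t)=s-t$ otherwise. This table is regular, and $|D_u-D_{u'}|\le\mathrm{ed}(u,u')$ when $|u|=|u'|$. Bob wants $D_x(0,|y|-|x|)$.

If $u=u_1\cdots u_B$ and $o_i=|u_1\cdots u_{i-1}|$, then $D_u$ is the product over $\mathbb Z$ of the tables
$$E_i(s,t)=D_{u_i}(s+o_i,t+o_i).\tag{1}$$
For $s\le t+|u|$ this is the usual recurrence, since by the Lipschitz property a cut outside $y(s,t+|u|]$ can be moved to its nearer end at no loss. Otherwise the value $s-t$ is attained by making all cuts at $s$, and regularity rules out anything smaller. In both cases the optimal $s_i$ can be taken within $|u|$ of the interval between $s$ and $t$.

### 3.2 Views

The *scales* are the powers of two between $1$ and $n^3$. We define a public forest of *slots*. Each slot has a level $j$ and a scale $K$, and it describes a window of length $B^j$. There is one root of level $L$ for each scale.

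A slot is *void* if $K>bB^j$. A non-void slot of level $j\ge1$ has a child $(i,K')$ of level $j-1$ and scale $K'$, for every $i\in[B]$ and every scale $K'$. It has its own coins for Theorem 2, with weights $G_i$, and an independent random linear order for each child. The child $(i,K')$ is *live* if
$$K'\ge K/(4bG_i).$$
There are at most $n^3$ slots.

The *view* $M_c(z,a)$ of a string $z$ at position $a$ in slot $c$ is defined recursively. It is empty if $c$ is void. Otherwise, if $c$ has level $0$, it is $z_{a+1}$.

In the remaining case, for each non-void child $c'=(i,K')$, list the views
$$M_{c'}\big(z,\ a+(i-1)B^{j-1}+\zeta\big),\qquad 0\le\zeta\le\lfloor K'/b\rfloor .$$
Make the items distinct by tagging the copies of each view with $1,2,\dots$. Select the first item in the random order for $c'$, which is an order on all possible tagged views. Then $M_c(z,a)$ is the concatenation of the views selected for the live non-void children. Neither offsets nor tags are recorded. Void children get offset $0$.

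Each selected offset is uniform and independent of the coins in the child's subtree. The lengths of all views depend only on the coins.

We first show that views determine distances. Let $\varrho_L=n$ and $\varrho_{j-1}=\varrho_j+2B^j$, so that $\varrho_0=O(n^2)$.

**Lemma 1.** *With high probability the following holds for every slot $c$, of level $j$ and scale $K$, and every position $a$. From $M_c(x,a)$ and $y$, Bob can compute a table $Q$ on $[-\varrho_j,\varrho_j]$ such that*
$$D_u\le Q\le\alpha_jD_u+2K/b,\qquad\text{where }u=x(a,a+B^j],\quad\alpha_j=1+24j/b .$$

*Proof.* If $c$ is void, Bob takes the table of the all-zero window plus $B^j$. Otherwise, at level $0$, he knows $u$.

Let $j\ge1$. Split $u$ into $B$ equal parts and consider the tables (1) on $[-\varrho_j-B^j,\varrho_j+B^j]$. Their product equals $D_u$ on $[-\varrho_j,\varrho_j]$. The window selected for child $(i,K')$ is within edit distance $2K'/b$ of $u_i$. Translate the table of that child and add $2K'/b$. By induction this gives a table $Q_{i,K'}$ with
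$$E_i\le Q_{i,K'}\le\alpha_{j-1}E_i+8K'/b .$$

For an argument $\sigma=(s,t)$, let $K^*$ be the largest scale with $Q_{i,K^*}(\sigma)\ge K^*$, and set $W_i(\sigma)=Q_{i,K^*}(\sigma)$. If there is no such scale, the integer $E_i(\sigma)$ is $0$, and we set $W_i(\sigma)=0$. Then
$$E_i\le W_i\le\frac{\alpha_{j-1}}{1-8/b}E_i\le(\alpha_{j-1}+20/b)E_i .$$
These tables use all children, live or not, so they are independent of the coins that $c$ has for Theorem 2. Applying that theorem to them gives $F$ with $D_u\le F\le\alpha_jD_u$. Put $\tau=K/b$ and $Q=F\vee\tau$.

It remains to compute $Q$ from the view. Bob applies the rule defining $W_i(\sigma)$ to the live children only. If $(i,K^*)$ is live, he gets $W_i(\sigma)$. Otherwise he gets $0$. In that case the maximality of $K^*$ gives $E_i(\sigma)<2K^*$, and hence $W_i(\sigma)<4K^*<\tau/G_i$. So he knows $W_i\vee(\tau/G_i)$, which suffices by Theorem 2(a).

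Only polynomially many positions have a nonzero symbol nearby, so a union bound finishes the proof. ∎

Next we show that most views of $x$ are views of $y$. Let $k=\mathrm{ed}(x,y)$. Fix an optimal alignment and extend it by matching the outer zeros. Let $\varphi(a)$ be the last position of $y$ consumed before $x_{a+1}$. Let $e(a)$ be the cost of the step consuming $x_{a+1}$ together with the insertions that follow it. Then
$$\sum_ae(a)=k,\qquad|\varphi(a+1)-\varphi(a)-1|\le e(a).$$
On $\{a:e(a)=0\}$ the map $\varphi$ is injective and $x_{a+1}=y_{\varphi(a)+1}$. Write $e[a,a')$ for the sum of $e$ over an interval.

Call $c$ *bad at* $a$ if $M_c(x,a)\ne M_c(y,\varphi(a))$. The slots *used* by $c$ are $c$ itself and the descendants reached through live non-void children. Computing $M_c(x,a)$ selects a position for each of them. Let $q_c(a)$ be the expected number of used slots that are bad at their selected positions.

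**Lemma 2.** *If $c$ has level $j$ and scale $K$, then $q_c(a)\le\Lambda_j\,e[a,a+2B^j)/K$, where $\Lambda_j=bB(120b\Gamma)^j$.*

*Proof.* Void slots are never bad. A non-void slot of level $0$ has $K\le b$, and it is bad only if $e(a)\ge1$.

Let $j\ge1$ and $\bar e=e[a,a+2B^j)$. Fix a non-void child $c'=(i,K')$. It has $J\ge K'/b$ offsets, each at most $B^{j-1}$. Put $o=(i-1)B^{j-1}$ and $a_\zeta=a+o+\zeta$.

Compare the list for $c'$ at $(x,a)$ with the list at $(y,\varphi(a))$. Pair the offset $\zeta$ with $\zeta'=\varphi(a_\zeta)-\varphi(a)-o$. Since $|\zeta'-\zeta|\le\bar e$, at most $2\bar e$ offsets have $\zeta'$ out of range. At most $\bar e$ have $e(a_\zeta)>0$. Discard these, and also those for which $c'$ is bad at $a_\zeta$. The remaining pairs form a matching between equal views.

If $f$ offsets were discarded, the two tagged lists share at least $J-f$ items. Their first items therefore differ with probability at most $2f/J$. Hence the two selected views differ with probability at most $6\bar e/J+2\bar q$, where $\bar q$ is the average of $q_{c'}(a_\zeta)$ over $\zeta$. The bad slots in the subtree of $c'$ contribute another $\bar q$ in expectation.

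By induction, $\bar q\le\Lambda_{j-1}e_i/K'$, where $e_i=e[a+o,a+o+3B^{j-1})$ and $\sum_ie_i\le3\bar e$. Liveness of $c'$ is independent of the events just considered. For each $i$, the sum of $1/K'$ over the live scales is at most $8bG_i/K$. Therefore
$$q_c(a)\le\frac{8b\Gamma}K\sum_{i=1}^B\big(6b\bar e+3\Lambda_{j-1}e_i\big)\le\frac{8b\Gamma}K(6bB+9\Lambda_{j-1})\,\bar e\le\frac{\Lambda_j\bar e}K .\qquad∎$$

### 3.3 The sketch

*Proof of Theorem 1.* Fingerprint a view by reading it as a polynomial and evaluating it at a public random point of a prime field of size $n^{O(1)}$, in the manner of [10]. A single symbol is its own fingerprint. With high probability, no slot has two distinct views of $x$ or $y$ with the same fingerprint.

For each root, Alice computes the view of $x$ at position $0$ and sends its fingerprint. For each lower level she forms the vector of fingerprints of the used slots at their selected positions. She sends $10\Lambda_LB(3\log n+1)$ Reed–Solomon check symbols of this vector, enough to correct that many erasures. The total size is
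$$B^2(120b\Gamma)^L(\log n)^{O(1)}=\mathcal S(n).$$

Bob computes the views of $y$ in all slots at all positions, and decodes each tree from the top. Suppose he knows the fingerprints at one level. For each used slot $c$ there, he looks for a position $p$ at which $M_c(y,p)$ has the given fingerprint. If he finds one, he knows Alice's view in $c$, and hence the fingerprints of its used children. Otherwise $c$ is bad, and he treats these children as erasures. He abandons the tree if there are too many erasures. If he reaches level $0$, he knows the root's view.

For each recovered root he evaluates the table of Lemma 1 at $(0,|y|-|x|)$. He outputs the floor of the smallest value. All these values are at least $k$.

Consider the least scale $K\ge k$. By Lemma 2 and Markov's inequality, its tree has at most $10\Lambda_L$ bad used slots with probability at least $9/10$, and it is then recovered. If $k\ge1$, its value is at most $(\alpha_L+4/b)k$, and $\alpha_L+4/b\le1+(\log n)^{-1/26}$. If $k=0$, its value is less than $1$.

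Each random order can be implemented by a fresh fingerprint followed by a random permutation of the polynomially many tagged fingerprints. With high probability this is indistinguishable from the ideal order on the views that arise. All steps then take polynomial time. ∎

## 4 Sampling a min-plus product

In this section we prove Theorem 2. Place the inputs at the leaves of a complete $b$-ary tree of height $d$. A *family* $X$ assigns a table $X_v$ to every node $v$. An *entry* is a triple $g=(v,s,t)$, and $X(g)=X_v(s,t)$. For entries of the same node, $\|g-g'\|=|s-s'|+|t-t'|$.

Let $E_v$ be the product of the $E_i$ below $v$. This family appears only in the analysis. Claims about accuracy assume the hypothesis of part (b), while claims about readability, defined next, hold for all inputs.

A random family $X$ is *readable* if there are weights $G_{v,i}\ge1$, depending only on the coins, with the following property. For every $\tau>0$, the coins and the tables $W_i\vee(\tau/G_{v,i})$ at the leaves $i$ below $v$ determine $X_v\vee\tau$. The family has *cost* at most $c$ if $\mathbb EG_{v,i}\le c\,L^{9\,\mathrm{height}(v)}$ for all $v,i$. Increasing the weights preserves readability, so several families can be read together by adding their weights.

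**Lemma 3.** *There is a readable family $U$ of cost $B^{O(1/L)}$ such that $E\le U\le2^{2L^2}E$ with high probability.*

**Lemma 4.** *Let $U^{\rm old}$ be readable, $1\le\lambda\le2^{2L^2}$, and $a=\max(\lambda/2,\ \alpha+1/b)$. With fresh coins one can compute a readable family $U^{\rm new}$ whose cost is larger by a factor $2^{O(d/L^2)}$. If $E\le U^{\rm old}\le\lambda E$, then with high probability $E\le U^{\rm new}\le(1+1/b)aE$.*

*Proof of Theorem 2.* Start from Lemma 3 and apply Lemma 4 $O(L^2)$ times. The factor reaches $(1+1/b)(\alpha+1/b)\le\alpha+4/b$. Let $F$ be the table at the root. Its expected weights are at most $B^{O(1/L)}2^{O(d)}L^{9d}=B^{O(\log L/L)}$. The constructions below take polynomial time. ∎

### 4.1 A coarse estimate

*Proof of Lemma 3.* We use the tree distance of [3], with sums estimated by exponential variables as in [1]. Fix $v$. Arrange the leaves below it, in order, in an auxiliary tree of degree at most $q=2^{L^2}$ and height $\lceil(\log B)/L^2\rceil$. At leaf $i$ put $A(s)=E_i(s,s)$. At an internal node whose children have functions $A_1,A_2,\dots$, put
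$$A(s)=\min_{s'}\Big(2|s-s'|+\sum_iA_i(s')\Big).$$
These functions are 2-Lipschitz. At a node of height $j$ with product table $E$, we claim that
$$E(s,s)\le A(s)\le(2+2qj)E(s,t)\quad\text{for all }t.$$
The left inequality, and the right one for $j=0$, follow from regularity. For the inductive step, take an optimal sequence $s_0=s,s_1,\dots$ for $E(s,t)$. It has $|s_i-s|\le E(s,t)$, so $A(s)\le\sum_iA_i(s_{i-1})+2qE(s,t)$, as required.

Now compute $Z$ by the same recurrence, starting from $W_i(s,s)$. Replace each sum $\sum_ia_i$, including its term $2|s-s'|$, by
$$(1+1/\log n)\ln2\cdot\operatorname{median}_j\ \max_i\,a_i/\xi_{ij}.$$
Here $j$ takes $O(\log^3n)$ values, and each node has its own independent standard exponential variables $\xi_{ij}$. The maximum is distributed as $\sum_ia_i$ divided by a standard exponential variable. By a Chernoff bound, with high probability every sum is multiplied by a factor in $[1,1+2/\log n]$. Thus $A\le Z\le2e^2A$. At the auxiliary root, $U_v(s,t)=2\max(Z(s),|t-s|)$ has the required accuracy.

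Raise each $\xi_{ij}$ to at least $n^{-c}$ for a large constant $c$. With high probability this changes nothing, and now $\mathbb E[1/\xi_{ij}]=O(\log n)$. Minimum, maximum and median commute with $\vee\,\tau$. So passing from a node to child $i$ multiplies the weight by at most $1+\sum_j1/\xi_{ij}$. These factors are independent along a path, and each has mean $O(\log^4n)$. Their product has mean $B^{O(1/L)}$. ∎

### 4.2 Refining an estimate

We now construct the family of Lemma 4. Set
$$\rho=2^{-3L^2},\qquad\kappa=b^{-10},\qquad\delta=24b\kappa,\qquad h=b^{23},\qquad T=\lceil d/b\rceil .$$
Note that $\rho\lambda$ is smaller than every fixed power of $1/\log n$.

**Smoothing.** If the height of $v$ is divisible by $h$, put $R(g)=\min_{g'}(U^{\rm old}(g')+\|g-g'\|)$ for the entries of $v$. At every other node, let $R_v$ be the product of the children's tables $R$. All these tables are 1-Lipschitz in each argument, and $E\le R\le\lambda E$.

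Each $R(g)$ is a minimum of sums of $q\le2b^h$ nonnegative terms, which are constants or entries of $U^{\rm old}$. Replace each such sum $\sum a_i$ by $\sum_i\max(a_i,\rho a_{\max}/q)$, and call the resulting family $U$. Then
$$R\le U\le(1+\rho)R .$$
The modified sum is at most $\tau$ if $a_{\max}\le\tau/q$. Otherwise it is determined by the numbers $a_i\vee(\rho\tau/q^2)$. So $U$ is readable, at $4b^{2h}/\rho$ times the cost of $U^{\rm old}$.

**Paths and bands.** Fix an entry $g=(v,s,t)$, where $v$ has children $v_1,\dots,v_b$ and $u=U(g)>0$. Its *grid* consists of the $z\in I$ with $|z-s|\le u$ and $z-s$ divisible by $\max(1,\lfloor\rho u\rfloor)$. The grid has at most $5/\rho$ points.

A *path* is a sequence $\pi=(s_0,\dots,s_b)$ with $s_0=s$, $s_b=t$ and all other points on the grid. There are at most $(5/\rho)^b\le e^{b^2}\le n$ paths. Write $\pi_i=(v_i,s_{i-1},s_i)$ and $X(\pi)=\sum_iX(\pi_i)$. Call $\pi$ *admissible* if $(U\vee\rho u)(\pi)\le3u$.

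A *band* $\beta$ is a nonempty set of admissible paths, any two of which differ by at most $2\delta u$ in each coordinate. For $\pi\in\beta$ define
$$X^\beta(\pi)=\sum_i\min_{\pi'\in\beta}\big(X(\pi_i')+\|\pi'_i-\pi_i\|\big),\qquad c_i=\max\Big(\frac ub,\ \max_{\pi'\in\beta}U(\pi'_i)\Big).$$
Then for $\pi,\pi'\in\beta$,
$$X^\beta(\pi)\le X(\pi),\qquad|X^\beta(\pi)-X^\beta(\pi')|\le4b\delta u,\qquad\sum_ic_i\le5u.\tag2$$
The last bound holds because $R$ is Lipschitz, which gives $\sum_ic_i\le u+(1+\rho)(3u+4b\delta u)$. Also, $X\ge E$ implies $X^\beta(\pi)\ge E(\pi)\ge E(g)$.

Let $P_i(z)$ be the value at $(s,z)$ of the product of $U_{v_1}\vee\rho u,\dots,U_{v_i}\vee\rho u$. For each multiple $\theta$ of $\kappa$ in $[-1,1]$, let $z_i^\theta$ be a grid point minimizing $|z-s-\theta P_i(z)|$. Let $\beta_\theta$ be the set of admissible paths with $|s_i-z_i^\theta|\le\delta u$ for $0<i<b$. It is a band if it is nonempty. Here and below, ties are broken by a fixed rule.

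**Rounds.** An *option* for $g$ is a band $\beta$ with a distribution $\mu$ on it. Every entry has a menu of options, which is empty in round $0$ and grows in rounds $r=1,\dots,T$. The menu stays empty if $U(g)=0$. The menus of round $r$ define a family $V^r$. At the leaves $V^r=\min(U,W)$, and elsewhere
$$V^r(g)=\min\Big(U(g),\ \min_{(\beta,\mu)\text{ in the menu}}\ \mathbb E_{\pi\sim\mu}(V^r)^\beta(\pi)\Big).$$
By induction on height, $U\ge V^0\ge V^1\ge\dots\ge V^T\ge E$.

After each round, Proposition 1 below supplies a readable family $\tilde V^r\le U$ such that, with high probability,
$$V^r\le\tilde V^r\le V^r+\rho U.\tag3$$
At the entry $g$ write $Y^r=\tilde V^r\vee\rho u$. Round $r\ge1$ adds the following options.

1. The singleton band of an admissible path minimizing $Y^{r-1}(\pi)$, if an admissible path exists.
2. Each nonempty $\beta=\beta_\theta$, with the distribution $\mu_r$ defined as follows. Fix $\pi^0\in\beta$ and put $\ell_j(\pi)=(Y^j)^\beta(\pi)-(Y^j)^\beta(\pi^0)$ and $\eta=b^5/u$. Then
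$$\mu_r\propto w_{r-1}e^{-\eta\ell_{r-1}},\qquad w_r=\exp\Big(-\sum_{j=1}^r\big(\eta\ell_j+\eta^2(\ell_j-\ell_{j-1})^2\big)\Big).$$

The menu of $g$ is thus determined by $u$ and by the children's tables $U,\tilde V^0,\dots,\tilde V^{r-1}$, each raised to at least $\rho u$. The output is $U^{\rm new}=\tilde V^T$.

**Proposition 1.** *With fresh coins one can compute a readable family $\tilde V^r\le U$ that satisfies (3) with high probability. Its cost is $2^{O(L^2)}$ times the total cost of $U,\tilde V^0,\dots,\tilde V^{r-1}$.*

*Proof.* Fix the earlier coins, and hence the menus and $V=V^r$. Put $N=25/\rho^2$, $p=\lceil\log N\rceil=O(L^2)$ and $C=L^7$. A menu has at most $N$ options. The value of an option has the form $\sum_if_i(V)$. Here $f_i$ is 1-Lipschitz in the maximum norm and depends on at most $N$ entries of $v_i$, each with $U$-value at most $c_i$.

Give each node an independent uniform variable $\xi_v\in(0,1]$. We define estimators with
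$$\|X(g,\tau)-V(g)\|_p\le\sqrt{\tau U(g)},\tag4$$
where $\|\cdot\|_p$ is the $L_p$ norm over these variables. If $u=U(g)\le\tau$, let $X(g,\tau)=0$. Otherwise, at a leaf, let $X(g,\tau)=\min(u,W(g)\vee\tau)$. Both satisfy (4).

At an internal node, consider one option. Let $J_i\ge0$ be least with $2^{J_i}c_i\ge5u$. Then $2^{J_i}c_i\le10u$ and $2^{J_i}\le10b$. Let $A_{ij}$ be $f_i$ evaluated on the estimates $X(\cdot,\tau/(C2^j))$. Estimate the option by
$$\sum_i\Big(A_{i0}+\sum_{j=1}^{J_i}2^j\,\mathbf 1[\xi_{v_i}\le2^{-j}]\,(A_{ij}-A_{i,j-1})\Big).$$
Let $X(g,\tau)$ be the minimum of $u$ and the estimates of all options.

By induction, $\|A_{ij}-f_i(V)\|_p\le2\sqrt{\tau c_i/(C2^j)}$, since a maximum of $N$ errors costs a factor $N^{1/p}\le2$. The error for one option is
$$\sum_i\big(A_{iJ_i}-f_i(V)\big)+\sum_{j\ge1}\ \sum_{i:J_i\ge j}Z_{ij},\qquad Z_{ij}=\big(2^j\mathbf 1[\xi_{v_i}\le2^{-j}]-1\big)(A_{ij}-A_{i,j-1}).$$
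By (2), the first sum has norm at most $\sum_i2c_i\sqrt{\tau/(5Cu)}\le2\sqrt{5\tau u/C}$.

The $A_{ij}$ depend only on variables strictly below $v_i$. So for fixed $j$ the $Z_{ij}$ are independent and have mean zero. For $q\in\{2,p\}$,
$$\sum_i\mathbb E|Z_{ij}|^q\le\sum_i2^{j(q-1)}\Big(\frac{25\tau c_i}{C2^j}\Big)^{q/2}=\sum_i\frac{25\tau c_i}C\Big(\frac{25\tau2^jc_i}C\Big)^{q/2-1}\le\Big(\frac{250\tau u}C\Big)^{q/2}.$$
Rosenthal's inequality [9] states that independent mean-zero variables satisfy $\|\sum Z_i\|_p\le O(p)\max_{q\in\{2,p\}}(\sum\mathbb E|Z_i|^q)^{1/q}$. Summing over $j$ and taking the maximum over the options gives a total error of $O(p\log b)\sqrt{\tau u/C}\le\sqrt{\tau u}$. This proves (4).

Take the median of $O(\log n)$ independent copies of $X(g,\rho^2u/64)$, add $\rho u/2$, and clip the result to $[0,u]$. This is $\tilde V^r(g)$. Markov's inequality and a Chernoff bound give (3). Only polynomially many pairs of arguments of $X$ arise, so the time is polynomial.

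For readability, note that $\tilde V^r(g)\vee\tau=\tau$ if $u\le\tau$. Otherwise the recursion starts with a parameter of at least $\rho^2\tau/64$. On passing to a child $v'$, only the terms with $\xi_{v'}\le2^{-j}$ matter. So the parameter drops by a factor of at most $C\min(1/\xi_{v'},10b)$, whose mean is at most $L^9$.

Let $\Pi_{v,v'}$ be the product of these factors from $v$ down to $v'$. At $v'$ it suffices to know $U$, the earlier estimates and, at a leaf, $W$, all raised to at least $\rho^3\tau/(64\Pi_{v,v'})$. Let $G'$ be the sum of the earlier weights. Then
$$G_{v,i}=64\rho^{-3}\sum_{\text{copies}}\ \sum_{v'\text{ on the path from }v\text{ to }i}\Pi_{v,v'}\,G'_{v',i}$$
are valid weights. Since $\Pi$ and $G'$ are independent, the cost is multiplied by $O(\rho^{-3}d\log n)=2^{O(L^2)}$. ∎

Smoothing and all rounds together multiply the cost by $2^{O(h\log b+TL^2)}=2^{O(d/L^2)}$, as Lemma 4 requires.

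### 4.3 Accuracy of the refinement

Assume (3) for all rounds. At an entry with $U$-value $u$, (2) and (3) give, for every band,
$$0\le(Y^r)^\beta(\pi)-(V^r)^\beta(\pi)\le2b\rho u\le\frac u{Tb^3}.\tag5$$

Call an entry $g$ of an internal node *active* if $U(g)>aE(g)$. At all other entries, including those of the leaves, $V^r\le aE$ for every $r$.

For active $g$, take an optimal sequence for $E(g)$ in the product of the children's tables. It stays within $E(g)\le u$ of $s$. Round its inner points toward $s$ onto the grid, and call the resulting path $\pi^*$. Then
$$E(\pi^*)\le E(g)+2b\rho u\le(1+4b\rho\lambda)E(g).\tag6$$
Since $U\le(1+\rho)\lambda E$ and $\lambda E(g)\le2aE(g)<2u$, the path $\pi^*$ is admissible.

For an entry $g=(v,s,t)$ define
$$\Phi(g)=2R(g)+\frac{(t-s)^2}{R(g)}\le3U(g),$$
where $0/0=0$. Suppose $g$ is active and its height is not divisible by $h$. Write $\pi^*=(s_0,\dots,s_b)$ and put
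$$R_i=R(\pi_i^*),\qquad\gamma=R(\pi^*)-R(g)\ge0,\qquad\theta^*=\frac{t-s}{R(\pi^*)},\qquad\nu=\sum_i\frac{(s_i-s_{i-1}-\theta^*R_i)^2}{R_i}.$$
Expanding the squares gives $\sum_i(s_i-s_{i-1})^2/R_i=\nu+(t-s)^2/R(\pi^*)$. Since $|t-s|\le R(g)$, replacing $R(\pi^*)$ by $R(g)$ in the last term increases it by at most $\gamma$. Hence
$$\Phi(\pi^*)-\Phi(g)\ge\gamma+\nu.\tag7$$
Call such an entry *smooth* if $\gamma+\nu\le\kappa^2u$. All other active entries are *rough*.

**Proposition 2.** *If $g$ is smooth, then $\pi^*\in\beta_\theta$ for some $\theta$.*

*Proof.* Round $\theta^*$ toward zero to a multiple $\theta$ of $\kappa$. Since $g$ is active,
$$|\theta|\le E(g)/R(g)\le(1+\rho)/a\le1-1/(2b).$$
Let $P_i^*(z)$ be the value at $(s,z)$ of the product of $R_{v_1},\dots,R_{v_i}$. It is 1-Lipschitz, and it is at most $5u$ on the grid. Thus $|P_i-P_i^*|\le(5+b)\rho u\le\kappa u$ there.

Put $S_i=R_1+\dots+R_i\le3u$. Because $R_v$ is the product of its children's tables, $S_i-\gamma\le P_i^*(s_i)\le S_i$. By Cauchy–Schwarz, $|s_i-s-\theta^*S_i|\le\sqrt{3u\nu}\le\sqrt3\kappa u$.

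It follows that $f(z)=z-s-\theta P^*_i(z)$ satisfies $|f(s_i)|\le(\sqrt3+3+\kappa)\kappa u\le5\kappa u$. The choice of $z_i^\theta$ then gives $|f(z_i^\theta)|\le7\kappa u$. Finally, $|f(z)-f(z')|\ge|z-z'|/(2b)$, so $|s_i-z_i^\theta|\le24b\kappa u=\delta u$. ∎

**Proposition 3.** *For every active $g$ and every $r_0\le T$, the sum $\sum_{r=1}^{r_0}(V^r(g)-V^r(\pi^*))$ is at most $4u$. If $g$ is smooth, it is at most $O(u/b^3)$.*

*Proof.* Let $\pi$ be the path added by rule 1 in round $r$. By monotonicity and (5),
$$V^r(g)\le V^{r-1}(\pi)\le Y^{r-1}(\pi^*)\le V^{r-1}(\pi^*)+u/T .$$
The sum telescopes to at most $V^0(\pi^*)+u\le4u$.

Now let $g$ be smooth, and let $\beta=\beta_\theta$ contain $\pi^*$. Rule 2 is the optimistic multiplicative update of Steinhardt and Liang [18], whose analysis we include. Put $z_r=\ell_r-\ell_{r-1}$. By (2), $\eta|z_r|\le192/b^3\le1/2$ on $\beta$.

Let $Z$ be the normalizing constant of $\mu_r$. The inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ and Jensen's inequality give
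$$\sum_\pi w_r=Z\,\mathbb E_{\mu_r}e^{-\eta z_r-\eta^2z_r^2}\le Ze^{-\eta\mathbb E_{\mu_r}z_r},\qquad\sum_\pi w_{r-1}=Z\,\mathbb E_{\mu_r}e^{\eta\ell_{r-1}}\ge Ze^{\eta\mathbb E_{\mu_r}\ell_{r-1}}.$$
So $\sum_\pi w_r\le e^{-\eta\mathbb E_{\mu_r}\ell_r}\sum_\pi w_{r-1}$. Iterating and keeping only $w_{r_0}(\pi^*)$ on the left yields
$$\sum_{r=1}^{r_0}\big(\mathbb E_{\mu_r}\ell_r-\ell_r(\pi^*)\big)\le\frac{\ln|\beta|}\eta+\eta\sum_{r=1}^{r_0}z_r(\pi^*)^2 .$$

The first term on the right is at most $u/b^3$. The sequences $(V^r)^\beta(\pi^*)$ and $(V^r)^\beta(\pi^0)$ are nonincreasing and lie in $[0,3u]$. With (5), this gives $\sum_r|z_r(\pi^*)|\le7u$, so the second term is $O(u/b^3)$.

On the left, the terms involving $\pi^0$ cancel. The claim follows because $V^r(g)\le\mathbb E_{\mu_r}(Y^r)^\beta$ and $(Y^r)^\beta(\pi^*)\le V^r(\pi^*)+u/(Tb^3)$. ∎

*Proof of Lemma 4.* Only accuracy remains. Put $\Psi(g)=\sum_{r=1}^T\max(V^r(g)-aE(g),0)$, which vanishes unless $g$ is active. By monotonicity, the positive terms form an initial segment. Apply Proposition 3 to that segment, and use (6) together with $2Tab\rho\le b^{-3}$. This gives
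$$\Psi(g)\le\sum_i\Psi(\pi_i^*)+\begin{cases}O(U(g)/b^3)&\text{if $g$ is smooth,}\\O(U(g))&\text{if $g$ is rough.}\end{cases}\tag8$$

Fix an active entry $g_0$ and let $u_0=U(g_0)$. Grow a tree from it by giving each active entry the children $\pi_1^*,\dots,\pi_b^*$. By (6), any antichain in this tree has total $E$-value at most $(1+4b\rho\lambda)^dE(g_0)\le2E(g_0)$. Its total $U$-value is therefore at most $5u_0$. In particular, the smooth entries have total $U$-value at most $5du_0$.

The heights not divisible by $h$ form at most $d/h+1$ runs. Over the active entries of one run, the left side of (7) telescopes to at most the total $\Phi$-value of an antichain, which is at most $15u_0$. So the rough entries of that run have total $U$-value at most $15u_0/\kappa^2$. Including the heights divisible by $h$, all rough entries have total $U$-value at most
$$(d/h+1)(5+15b^{20})u_0=O(du_0/b^3).$$

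Summing (8) over the tree gives $\Psi(g_0)=O(du_0/b^3)$. Hence
$$V^T(g_0)-aE(g_0)\le\Psi(g_0)/T=O(u_0/b^2).$$
Since $U\le3aE$ everywhere, (3) yields $E\le\tilde V^T\le(1+1/b)aE$ at every entry. ∎

## 5 Approximate pattern matching

We now apply Theorem 1 to the two problems of Section 2.2, and then give the lower bounds.

### 5.1 Upper bounds

**Proposition 4.** *Let $|x|,|y|\le n$, and let $S$ be a public set of positions of $x$. From a sketch of size $|S|\,\mathcal S(n)\log(2/\delta)$, Bob can estimate $\mathrm{ed}(x(i,j],y')$ for all $i\le j$ in $S$ and all substrings $y'$ of $y$. With probability $1-\delta$, all estimates satisfy the bounds of Theorem 1.*

*Proof.* Alice sketches the substrings between the median of $S$ and every other point of $S$, and recurses on both halves. This gives $O(|S|\log n)$ substrings. Every $x(i,j]$ is a concatenation $uu'$ of two of them, where either may be empty.

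Bob uses the identity $\mathrm{ed}(uu',y')=\min_{y'=zz'}(\mathrm{ed}(u,z)+\mathrm{ed}(u',z'))$. He makes polynomially many queries, so medians of $O(\log(n/\delta))$ independent sketches suffice. ∎

**Theorem 3.** *For fixed $0<\varepsilon\le1$ and $1\le k\le m\le n$, the problem $\mathrm{DEC}_{n,m,k,\varepsilon}$ has a sketch of size $(1+(n-m)/k)\,\mathcal S(m)\log n$.*

*Proof.* If $m$ is bounded, Alice sends the text with hashed symbols. So assume that $m$ is large.

A substring within distance $k$ of $y$ has length between $m-k$ and $3m$. Round its endpoints down to multiples of $\max(1,\lfloor\varepsilon k/4\rfloor)$. This adds at most $\varepsilon k/2$ to the distance and leaves the length at most $4m$. The new endpoints lie in $[0,n-m+k]\cup[m-2k,n]$, which contains $O(1+(n-m)/k)$ such multiples.

Cut the text into pieces of length at most $8m$, starting at the multiples of $4m$. Apply Proposition 4 to each piece and its rounded positions, with $\delta=1/(10n)$. Bob reports a match if some estimate for $y$ is at most $(1+\varepsilon)k$. With probability at least $9/10$, no estimate is too small, and a match with $k$ edits yields an estimate of at most $(1+o(1))(1+\varepsilon/2)k\le(1+\varepsilon)k$. ∎

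**Theorem 4.** *For fixed $\varepsilon>0$ and $0\le w\le n$, the problem $\mathrm{LOC}_{n,w,\varepsilon}$ has a sketch of size $\frac n{w+1}\mathcal S(n)$.*

*Proof.* Apply Proposition 4 to the set $S$ of multiples of $w+1$. Bob outputs the permitted triple $(i,j,y')$ with $i,j\in S$ that has the smallest estimate. It suffices to show that some such triple has distance at most $\mathrm{opt}(x,y)$.

Let $x(i^*,j^*]$ be a best match. If $[i^*,j^*]$ misses $S$, then $\mathrm{opt}(x,y)\ge|y|-w$, and the empty substring works. Otherwise let $i$ and $j$ be the first and last points of $S$ in this interval. They split the optimal alignment, and with it $y=y_1y_2y_3$.

Trim $\min(w,|y_1|)$ symbols from the front of $y$. Since $y_1$ was aligned with at most $w$ symbols, the length of what remains of it is at most the cost of that part of the alignment. Treat $y_3$ in the same way. ∎

### 5.2 Lower bounds

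**Theorem 5.** *There is a constant $c>0$ with the following property. Let $\varepsilon\le1$, $6\log n\le m\le n$ and $1\le k\le cm$. Then $\mathrm{DEC}_{n,m,k,\varepsilon}$ requires $\Omega(1+(n-m)/(k\log n))$ bits, even for binary strings. If also $k\le m/(16\log(10n))$, it requires $\Omega(1+(n-m)/k)$ bits.*

*Proof.* We first prove a bound of $\Omega(n/m)$, adapting [4, Theorem 3]. Let $t=\lfloor n/m\rfloor$ and draw public random strings $z_{i,0},z_{i,1}\in\{0,1\}^m$ for $i\in[t]$. Alice encodes bits $\sigma_1,\dots,\sigma_t$ as $z_{1,\sigma_1}\cdots z_{t,\sigma_t}$. Bob, holding $j$, searches for $z_{j,1}$.

If $\sigma_j=1$, there is an exact match. Otherwise the pattern is independent of the text. For small $c$, at most $n^22^{m/2}$ strings of length $m$ are within distance $2k$ of a substring of the text. So $\mathrm{opt}>2k$ except with probability $1/n$, and after error reduction Fact 2 applies with $h=0$. This proves the theorem if $k>m/(16\log(10n))$ or $n-m<32k$.

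In the remaining range, put $r=16k$. Take an exact matching instance $(x,y)$ with lengths $\lfloor n/r\rfloor$ and $\lceil m/r\rceil$. Repeat every symbol $r$ times to obtain $(\bar x,\bar y)$. Exact matches are preserved.

Conversely, suppose $\mathrm{ed}(\bar x(i,j],\bar y)\le2k$, and write $i=qr+o$ with $|o|\le r/2$. Position $p$ of $\bar y$ can be matched only to a position within $2k$ of $p+i$. So at least $r-|o|-4k>2k$ positions of the $t$th block of $\bar y$ can be matched only inside block $q+t$ of $\bar x$. One of them is matched to an equal symbol. Thus $y_t=x_{q+t}$ for every $t$, and $y$ occurs in $x$.

Reduce the error to $1/10$. Since $\lceil m/r\rceil\ge\log(10n)$, Fact 1 gives $\Omega((n-m)/r-1)=\Omega((n-m)/k)$. ∎

**Theorem 6.** *For $\varepsilon<1$ and $0\le w\le n/100$, the problem $\mathrm{LOC}_{n,w,\varepsilon}$ over an alphabet of size $n$ requires $\Omega(n/(w+1))$ bits, even for patterns of length $\Theta(n)$.*

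*Proof.* We reduce from Fact 2 with $t=\lfloor n/(w+4)\rfloor$ and $h=\lceil t/2\rceil$. Let $A_1,\dots,A_t$ be strings of length $w+3$ in which all letters are distinct, and let $\#$ be one more letter. Alice encodes her $i$th bit as $A_i\#$ if it is $0$, and as $\#A_i$ if it is $1$. Bob's pattern consists of the $h$ blocks preceding block $j$, followed by $A_j$.

If bit $j$ is $0$, then $\mathrm{opt}=0$. The reported substring then has the same length as $y'$.

If bit $j$ is $1$, then $\mathrm{opt}\le1$, so the reported substring is within distance $1$ of $y'$. The string $y'$ contains $A_{j-1}$ and at least three letters of $A_j$. If the two lengths were equal, the strings would differ in at most one position. Some letter of $A_{j-1}$ and some letter of $A_j$ would then be equally far apart in the text and in the pattern. But they are one position farther apart in the text.

Bob therefore learns the bit by comparing the two lengths. ∎

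**Remark.** The decoder of Theorem 1 uses all of $y$, both to recover the view and to evaluate it. Our upper bounds therefore do not extend as they stand to the model in which both strings are sketched. They are also asymptotic, requiring very large $n$, and we do not claim that the factor $\mathcal S(n)$ is optimal.
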